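\documentclass[]{article}

\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tolaw}{\stackrel{\mathcal{L}}{\to}}

\begin{document}

\title{{\itshape Testing means with undefined labels:\\ a short proof of the limit law}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider the Mixing test of Autin and Pouet, which compares the means of two components from samples with known varying mixing-weights. We derive its limit law from one inequality for an orthogonal projection and one Taylor expansion. The proof quotes no central limit theorem and no law of large numbers, and it does not use the consistency of the estimated means. It therefore dispenses with an eigenvalue condition that the original proof needs but the original statement omits. It also requires fewer moments.
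\end{abstract}

\noindent {\it Keywords}: Asymptotic distribution, least squares, mixture-models, self-normalized sums.\\

\noindent {\it AMS Subject Classification}: 62F05, 62E20, 60F05.

\section{Introduction}

\noindent Surveys often record a quantity of interest but not the subpopulation, or {\it label}, of each respondent. If the probability of each label is known for each respondent, the means of the subpopulations can still be compared. Autin and Pouet \cite{AP} proposed the {\it Mixing test} for this purpose. Their main result, Theorem 1 of \cite{AP}, gives the limit law of its statistic under the null hypothesis.\\

\noindent Their proof has three stages and uses five lemmas and a proposition. The numerator of the statistic is handled by checking the three conditions of a general central limit theorem. A law of large numbers is then proved for the squared errors, using fourth moments. Finally, the estimated variance is expanded around the true means, and the extra terms are controlled by the consistency of the estimated means. This consistency (Lemma 5 of \cite{AP}) rests on an eigenvalue bound that is not a hypothesis of the theorem.\\

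\noindent Related results follow a similar plan. Doronin and Maiboroda \cite{DM} test moments of components with a different variance estimator. They combine Lyapunov's central limit theorem with consistent plug-in estimators, and assume that the normalized Gram matrix of the mixing-weights has an invertible limit. The closest work lies in linear regression, because the Mixing statistic is a least squares $t$-statistic with the variance estimator of Eicker \cite{Eicker} and White \cite{White}. The textbook treatment (see Chapter 6 in Ding \cite{Ding}) proves a central limit theorem, and then deduces the consistency of the variance estimator from that of the coefficients. Cattaneo, Jansson and Newey \cite{CJN} allow inconsistent nuisance coefficients in a much more general setting. They assume fourth moments and, for the Eicker--White estimator, vanishing leverages.\\

\noindent The proof given here shortens this plan in two ways.
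\begin{itemize}
\item[-] The first two stages become one. We expand the joint characteristic function of the weighted sum of errors and of its sum of squares. This takes no more work than the classical proof of Lyapunov's theorem alone.
\item[-] The third stage becomes a single inequality. The errors and the residuals differ by a projection of rank $4$, whose mean square norm is bounded however badly the means are estimated.
\end{itemize}
We also pool the two samples from the start, so there are no separate studentized limits to recombine.\\

\noindent The devices themselves are known. The joint characteristic function of a sum and its sum of squares was used by Logan, Mallows, Rice and Shepp \cite{LMRS}, and the link between the two limits goes back to Raikov (see \cite{GK}). Our comparison of products is the standard one (see Section 27 in Billingsley \cite{Bil}). Bounding a remainder by the largest weight times a sum of entries of a projection is familiar in regression with many covariates (see for instance Jochmans \cite{Joch}). Ding, Lei, Zhang and Zhou \cite{DLZZ} approximate general robust $t$-statistics by self-normalized sums. Our contribution is to combine these devices into a short and complete proof under the stated hypotheses of \cite{AP}.\\

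\noindent Section \ref{two} sets out the model. Section \ref{three} contains the test, the theorem and its proof. Section \ref{four} gives examples that clarify the statement, and Section \ref{five} concludes. The one proposition used in the proof is proved in the appendix.

\section{Mixture-model and hypothesis testing problem}\label{two}

\subsection{Two samples with varying mixing-weights}

\noindent We observe independent real random variables $X_1,\dots,X_n,Y_1,\dots,Y_{n'}$ with densities
$$f_{X_i}=\omega_1(i)p_1+\omega_2(i)p_2,\qquad f_{Y_i}=\omega'_1(i)p'_1+\omega'_2(i)p'_2 .$$
The four {\it components} $p_1,p_2,p'_1,p'_2$ are fixed unknown densities on $\mathbb{R}$, with means $m_1,m_2,m'_1,m'_2$. The two {\it mixing-weights} of each observation are known, nonnegative, and add up to $1$. As in \cite{AP}, the matrices $\Omega_X=(\omega_k(i))_{i,k}$ and $\Omega_Y=(\omega'_k(i))_{i,k}$ have rank $2$.\\

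\noindent All limits are taken as $n\to\infty$. The mixing-weights and the size $n'$ may depend on $n$; the case treated in \cite{AP} is $n'=n$. We write $\mathbf X$ and $\mathbf Y$ for the two samples seen as column vectors, ${}^t$ for transposition, $\|\cdot\|$ for the Euclidean norm and $G$ for a $\mathcal N(0,1)$ variable.

\subsection{Hypothesis testing problem}

\noindent One label $l\in\{1,2\}$ is fixed throughout. The problem is to test
$$\mathcal H_0:\ m_l=m'_l\qquad\hbox{against}\qquad\mathcal H_1:\ m_l\neq m'_l .$$

\section{Description and limit law of the testing procedure}\label{three}

\subsection{Mixing test: $\Delta_m$}

\noindent Let $a_k(i)$ and $a'_k(i)$ be the entries $(i,k)$ of
$$A_X=n\,\Omega_X({}^t\Omega_X\Omega_X)^{-1},\qquad A_Y=n'\,\Omega_Y({}^t\Omega_Y\Omega_Y)^{-1}.$$
By Cramer's rule, these are the coefficients written with minors in \cite{AP}. The means are estimated by
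$$\hat m_k=\frac1n\sum_{i=1}^n a_k(i)X_i,\qquad \hat m'_k=\frac1{n'}\sum_{i=1}^{n'}a'_k(i)Y_i\qquad(k=1,2),$$
and the variance of $\hat m_l-\hat m'_l$ by
\begin{eqnarray}
\hat{\mathbb V}_n^{(l)}&=&\frac1{n^2}\sum_{i=1}^n a_l(i)^2\big(X_i-\omega_1(i)\hat m_1-\omega_2(i)\hat m_2\big)^2\nonumber\\
&&+\ \frac1{n'^2}\sum_{i=1}^{n'} a'_l(i)^2\big(Y_i-\omega'_1(i)\hat m'_1-\omega'_2(i)\hat m'_2\big)^2.\label{var}
\end{eqnarray}
For $0<r<1$, define $q_r$ by $\mathbb P(|G|>q_r)=r$. The statistic and the test are
$$T_m=\frac{|\hat m_l-\hat m'_l|}{\sqrt{\hat{\mathbb V}_n^{(l)}}},\qquad \Delta_m=\mathbf 1\{T_m>q_r\}.$$
A ratio is set to $0$ when its denominator vanishes.

\subsection{Limit law of the test statistic}

\begin{thm}\label{main}
Suppose that
\begin{itemize}
\item the four components have finite absolute moments of order $3$,
\item for the chosen label $l$,
\begin{equation}\label{ass}
\rho_n:=\max\left\{\frac{\max_i a_l(i)^2}{\sum_i a_l(i)^2},\ \frac{\max_i a'_l(i)^2}{\sum_i a'_l(i)^2}\right\}\to0 .
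\end{equation}
\end{itemize}
Then
$$U_n:=\frac{(\hat m_l-\hat m'_l)-(m_l-m'_l)}{\sqrt{\hat{\mathbb V}_n^{(l)}}}\ \tolaw\ \mathcal N(0,1).$$
In particular, under $\mathcal H_0$, we have $T_m=|U_n|\tolaw|G|$ and $\mathbb P(\Delta_m=1)\to r$.
\end{thm}

\begin{rem}\label{rem-print}
This contains Theorem 1 of \cite{AP}, which assumes (\ref{ass}) and moments of order $4$. Two slips of notation have been corrected. First, the Gaussian limit is stated there for $T_m$, which is nonnegative, whereas the proof concerns signed ratios. Second, the displayed definition of $\hat{\mathbb V}_n^{(l)}$ there has $\hat m_l$ in place of both $\hat m_1$ and $\hat m_2$, and likewise for $\mathbf Y$. The proof in \cite{AP} uses (\ref{var}), and the result is false with the misprinted formula (see Section \ref{four-2}).
\end{rem}

\noindent \underline{Proof}:\\

\noindent We first express $U_n$ in terms of the errors. Stack $\mathbf X$ and $\mathbf Y$ into one vector $Z$ and put $e=Z-\E Z$. The coordinates $e_j$ are independent and centered. Let $\sigma^2$ be the smallest variance of the four components, which is positive because they are densities. Let $(M/2)^3$ be their largest absolute third moment. The variance of a mixture is at least the weighted average of the variances of its components, and $\E|e_j|^3\le8\,\E|Z_j|^3$. With Jensen's inequality, this gives
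\begin{equation}\label{mom}
\E|e_j|^3\le M^3,\qquad \sigma^2\le\E e_j^2\le M^2 .
\end{equation}
By definition,
$${}^t(\hat m_1,\hat m_2)=({}^t\Omega_X\Omega_X)^{-1}\,{}^t\Omega_X\mathbf X,\qquad \E\mathbf X=\Omega_X\,{}^t(m_1,m_2).$$
So $\hat m_1$ and $\hat m_2$ are unbiased, and the residuals in the first line of (\ref{var}) form the vector $(I-P_X)\mathbf X=(I-P_X)(\mathbf X-\E\mathbf X)$, where $P_X$ is the orthogonal projection onto the range of $\Omega_X$. The same holds for $\mathbf Y$. The vector of all residuals is thus $e-Pe$, where $P=\mathrm{diag}(P_X,P_Y)$ is an orthogonal projection of rank $4$. Put
$$(c_j)_j=\lambda\Big(\frac{a_l(1)}n,\dots,\frac{a_l(n)}n,-\frac{a'_l(1)}{n'},\dots,-\frac{a'_l(n')}{n'}\Big),\qquad D=\mathrm{diag}(c_j),$$
with $\lambda>0$ chosen so that $\sum_jc_j^2\,\E e_j^2=1$. The factor $\lambda$ cancels in the ratio, and
\begin{equation}\label{ratio}
U_n=\frac{\sum_jc_je_j}{\|De-DPe\|}.
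\end{equation}
By (\ref{mom}), $\sum_jc_j^2\le\sigma^{-2}$. Hence $\delta:=\max_j|c_j|\le\sqrt{\rho_n}/\sigma\to0$.\\

\noindent We now pass to the limit. Since $\sum_j\E|c_je_j|^3\le\delta M^3\sigma^{-2}\to0$, Proposition \ref{joint} applied to $\xi_j=c_je_j$ gives
$$\sum_jc_je_j\tolaw G,\qquad \|De\|\to1\ \hbox{ in probability}.$$
The diagonal entries of $P$ are nonnegative and add up to $4$, so
\begin{equation}\label{proj}
\E\|DPe\|^2\le\delta^2\,\E\big({}^te\,Pe\big)=\delta^2\sum_jP_{jj}\,\E e_j^2\le4M^2\delta^2\to0 .
\end{equation}
By the triangle inequality, the denominator in (\ref{ratio}) tends to $1$ in probability. Dividing by such a sequence preserves the limit law (Slutsky's lemma), so $U_n\tolaw G$.\hfill$\square$

\section{Examples}\label{four}

\noindent These examples are not needed for the proof. In all of them $l=1$, $n'=n$ is even and $\Omega_Y=\Omega_X$. Two of them use the design of the simulations in \cite{AP}, where the rows of $\Omega_X$ are $(\alpha,1-\alpha)$ on the first half of the sample and $(1-\beta,\beta)$ on the second, with $\alpha+\beta\ne1$. On the two halves, $a_1(i)$ equals respectively
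$$\frac{2\beta}{\alpha+\beta-1}\qquad\hbox{and}\qquad-\frac{2(1-\alpha)}{\alpha+\beta-1}.$$
Thus $\rho_n\le2/n$, and (\ref{ass}) holds whatever $\alpha$ and $\beta$ are.

\subsection{Inconsistent estimated means}

\noindent Take $\alpha=\beta=\frac12+\frac1n$ and four standard Gaussian components. The two values of $a_1(i)$ are $1\pm\frac n2$, so $\hat m_1$ is Gaussian with variance at least $n/4$. Theorem \ref{main} applies, although even the mean under test is not estimated consistently.\\

\noindent Consistency can also fail when the mixing-weights do not depend on $n$. Let the first row of $\Omega_X$ be $(0,1)$ and all the others $(1,0)$. Then $\rho_n=1/(n-1)$, while $\hat m_2=X_1$ for every $n$. A proof that relies on the consistency of $(\hat m_1,\hat m_2)$ therefore cannot cover the whole statement.

\subsection{The misprinted variance estimator}\label{four-2}

\noindent Let $\tilde{\mathbb V}_n$ be the misprinted estimator of Remark \ref{rem-print}, whose residuals are $X_i-\hat m_1$ and $Y_i-\hat m'_1$. Take $\alpha=\frac12$ and $\beta=1$. Let $p_1=p'_1$ be the $\mathcal N(0,1)$ density and $p_2=p'_2$ the $\mathcal N(2,1)$ density. On the two halves, $a_1(i)$ equals $4$ and $-2$, the variance of $X_i$ equals $2$ and $1$, and $\E X_i^2$ equals $3$ and $5$. The law of large numbers on each half gives, in probability,
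$$n\hat{\mathbb V}_n^{(1)}\to16\cdot2+4\cdot1=36,\qquad n\tilde{\mathbb V}_n\to16\cdot3+4\cdot5=68 .$$
With $\tilde{\mathbb V}_n$, the signed statistic would converge to $\mathcal N(0,9/17)$.

\section{Conclusion}\label{five}

\noindent The proof uses the mixing-weights only through the largest normalized coefficient $\delta$ and the rank of $P$. The eigenvalues of ${}^t\Omega_X\Omega_X$ and ${}^t\Omega_Y\Omega_Y$ affect the power of the Mixing test, as Autin and Pouet observed, but under (\ref{ass}) they play no part in its asymptotic level. The same proof covers any fixed number $K$ of components, with matrices of rank $K$: it suffices to replace $4$ by $2K$ in (\ref{proj}). With a few more lines it covers components that only have finite variances (see Remark \ref{rem-two}).

\section{Appendix}

\noindent We prove here the proposition used in Section \ref{three}. The only theorem quoted is L\'evy's continuity theorem: random vectors converge in law to $W$ if their characteristic functions converge pointwise to that of $W$ (see Section 29 in \cite{Bil}).

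\begin{prop}\label{joint}
For each $n$, let $(\xi_j)_j$ be a finite family of independent centered random variables with $\sum_j\E\xi_j^2=1$. If $\sum_j\E|\xi_j|^3\to0$, then
$$\Big(\sum_j\xi_j,\ \sum_j\xi_j^2\Big)\tolaw(G,1).$$
In particular, $\sum_j\xi_j^2\to1$ in probability.
\end{prop}

\noindent \underline{Proof}:\\

\noindent Fix $s,t\in\mathbb R$. Put $z=\ii s-t^2/2$ and $v_j=\E\xi_j^2\in[0,1]$. There is a constant $C=C(s,t)$ such that, for all $x\in\mathbb R$ and $v\in[0,1]$,
\begin{equation}\label{taylor}
\big|\exp(\ii tx+\ii sx^2)-1-\ii tx-zx^2\big|\le C|x|^3,\qquad|\exp(zv)-1-zv|\le Cv^2 .
\end{equation}
For $|x|\le1$ and for $v$, this is Taylor's formula. For $|x|>1$, each of the four terms on the left is $O(x^2)$. Since $\E\xi_j=0$ and $v_j^2\le v_j^{3/2}\le\E|\xi_j|^3$, we get
$$\big|\E\exp(\ii t\xi_j+\ii s\xi_j^2)-\exp(zv_j)\big|\le2C\,\E|\xi_j|^3 .$$
Both terms on the left lie in the closed unit disc, where telescoping gives $|\prod_ju_j-\prod_jw_j|\le\sum_j|u_j-w_j|$. By independence and $\sum_jv_j=1$,
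\begin{equation}\label{cf}
\Big|\E\exp\Big(\ii t\sum_j\xi_j+\ii s\sum_j\xi_j^2\Big)-\exp(z)\Big|\le2C\sum_j\E|\xi_j|^3\to0 .
\end{equation}
Finally, $\exp(z)=\E\exp(\ii tG+\ii s)$ is the characteristic function of $(G,1)$.\hfill$\square$

\begin{rem}\label{rem-two}
Theorem \ref{main} remains true with moments of order $2$. Put
$$g=p_1+p_2+p'_1+p'_2,\qquad b(x)=|x|+\max\{|m_1|,|m_2|,|m'_1|,|m'_2|\}.$$
The density of $Z_j$ is at most $g$, and $|e_j|\le b(Z_j)$. So the variance bounds in (\ref{mom}) hold with $M^2=\int b^2g<\infty$, and (\ref{ratio}) and (\ref{proj}) are unchanged. The proof of (\ref{taylor}) allows $x^2\min(1,|x|)$ in place of $|x|^3$. For $\xi_j=c_je_j$, the left-hand side of (\ref{cf}) is therefore at most
$$C\sum_j\Big(\E\big[\xi_j^2\min(1,|\xi_j|)\big]+v_j^2\Big)\le\frac C{\sigma^2}\int b^2\min(1,\delta b)\,g+CM^2\delta^2 .$$
This tends to $0$ by dominated convergence, and the proof ends as before.
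\end{rem}

\end{document}
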